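# How Much Over-Parameterization Does Gradient EM Need? A Sharp Threshold Below the Coupon Collector Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient EM, initialized at $n$ random data points, learns a well-separated mixture of $m$ equally weighted Gaussians once $n\gtrsim m\log m$. This is the coupon collector bound: known polynomial-time guarantees start by placing an initial point in every cluster.

We show that clusters can be missed, because spare components migrate to them, and we determine when this repair works. Let $D_b$ count the true means whose nearest neighbor is the $b$-th mean. If nearest neighbors are unambiguous, then $n\ge(1+\rho)\,m\log\|D\|_2$ components suffice for any fixed $\rho>0$. For nearly equidistant means this is sharp: with $(1-\rho)\,m\log\|D\|_2$ components, the algorithm stalls for exponentially long. For widely separated random means in high dimension, the threshold is $\frac34m\log m$ if the means are Gaussian and $\frac12m\log m$ if they are uniform on a sphere. In fixed dimension, the worst-case threshold is $\frac12m\log m$.

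## 1 Introduction

We study the problem of fitting a Gaussian mixture model (GMM) $p$ to a ground truth $p_*$ on $\mathbb R^d$:
$$p_*(x)=\sum_{a=1}^m\pi_a^*\phi(\theta_a;x),\qquad p(x)=\sum_{j=1}^n\pi_j\phi(\mu_j;x).$$
Here $\phi(\mu;\cdot)$ is the density of $\mathcal N(\mu,I_d)$. We call the Gaussians of $p_*$ *clusters* and those of $p$ *components*. Gradient EM is the variant of EM (Dempster et al., 1977) that moves the means by one gradient step per iteration. The standard initialization draws them from the data.

**Exact parameterization.** When $n=m$, global convergence is known for two balanced clusters (Xu et al., 2016; Daskalakis et al., 2017). With more clusters, random initialization can fail with probability $1-e^{-\Omega(m)}$ (Jin et al., 2016).

**Over-parameterization.** Zhou, Xu, Fazel and Du (2025) proved that gradient EM recovers a well-separated GMM in polynomial time if $n\gtrsim\pi_{\min}^{-1}\log(m/\pi_{\min})$, where $\pi_{\min}$ is the smallest true weight. The extra components serve one purpose in their proof, which is to put an initial point in every cluster. For equal weights, that event has threshold $m\log m$. The algorithm, however, can move components between clusters.

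> **Question.** Can gradient EM find clusters that the initialization misses? If so, what determines the number of components it needs?

**Theorem 1 (Main result, informal).** *Consider well-separated GMMs with equal weights and unambiguous nearest neighbors. Let $D$ be the in-degree sequence of the nearest-neighbor graph of the true means, and set*
$$n^*=m\log\|D\|_2\in\left[\tfrac12m\log m,\ m\log m\right].$$
*Above $n^*$, randomly initialized population gradient EM recovers the ground truth in polynomial time with high probability. Below $n^*$, if the means are nearly equidistant and sufficiently far apart, it stalls for exponentially long with high probability.*

**Main contributions.**

- We prove polynomial-time recovery from initializations that miss as many as $m^{1/2-\rho}$ clusters. The same argument finds rare clusters with a number of components independent of $\pi_{\min}$.
- We prove matching lower bounds. The logarithmic factor is necessary even for random means and optimized weights.
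- For means on a sphere, we find the limiting success probability inside the critical window.

| Paper | Mixtures | Components | Conclusion |
|---|---|---|---|
| Jin et al. (2016) | worst case, fixed weights | $m$ | failure |
| Zhou et al. (2025) | well separated | $Cm\log m$ | recovery |
| Zhang et al. (2026) | $\Delta\ge10\sqrt d$, large $d$ | $3\pi_{\min}^{-1}\log m$ | loss $e^{-\Omega(d)}$ |
| **This work** | unambiguous nearest neighbors | $(1+\rho)n^*$ | recovery |
| **This work** | nearly equidistant | $n^*$ | sharp threshold |
| **This work** | worst case, $d=o(\log m)$ | $\frac12m\log m$ | sharp threshold |

### 1.1 Related works

**Over-parameterized EM.** The use of order $m\log m$ initial centers goes back to Dasgupta and Schulman (2000), who also showed by example that a missed cluster can cause failure. Xu et al. (2024) treated a single true Gaussian. Following Zhou et al. (2025), Wang et al. (2026) improved the local convergence rate, and Zhang et al. (2026) studied the necessary separation. Our upper bound uses the theorem of Zhou et al. once migration is over.

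**Local minima and slow escape.** Our stalled configurations are of the "one-fits-many" type described by Qian et al. (2020) and Chen et al. (2024). Balanov and Bendory (2026) proved that classical EM on the line converges globally for every $n\ge m$. They give no rate, and they exhibit an exponentially slow escape in which a nearly weightless component relocates. Our migration takes time logarithmic in the distance, and our lower bounds concern running time.

**Hubs.** Large in-degrees in high-dimensional nearest-neighbor graphs were studied by Newman et al. (1983) and Radovanović et al. (2010). We are not aware of an earlier connection to the convergence of EM.

## 2 Preliminaries

**Notation.** Throughout, $n\ge m\ge3$ and $\lambda=n/m$. The letters $c,C$ denote absolute constants, except when $c$ indexes a cluster. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest distances between true means, and let $\delta=\Delta_{\max}/\Delta-1$. Set
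$$\kappa=\frac{\max_a\pi_a^*}{\pi_{\min}},\qquad N=n\kappa\Delta_{\max},\qquad K=30\sqrt{\log N},\qquad R=\sqrt d+K.$$
Let $\theta_{\nu(a)}$ be the nearest neighbor of $\theta_a$, at distance $r_a$. The in-degrees and the nearest-neighbor gap are
$$D_b=|\nu^{-1}(b)|,\qquad \gamma=\min_a\ \min_{c\ne a,\nu(a)}\big(\|\theta_a-\theta_c\|-r_a\big).$$
Since $\sum_bD_b=m$, the Euclidean norm of $D$ satisfies $\sqrt m\le\|D\|\le m$.

**Algorithmic setup.** The loss is $\mathcal L(\pi,\mu)=\mathrm{KL}(p_*\|p)$, and the responsibilities are $\psi_j=\pi_j\phi(\mu_j;\cdot)/p$. We analyze the population algorithm of Zhou et al. (2025) without modification.

> **Algorithm 1.** Draw $\mu_1^{(0)},\dots,\mu_n^{(0)}$ independently from $p_*$, and start with uniform weights. Repeat:
> 1. Update $\pi$, without increasing $\mathcal L$, so that $\max_k\mathbb E_{p_*}[\phi(\mu_k;x)/p(x)]\le1+\varepsilon_\pi$.
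> 2. Set $\mu_j\leftarrow\mu_j+\eta\,\mathbb E_{p_*}[\psi_j(x)(x-\mu_j)]$ for every $j$.

The first step solves the convex weight problem to dual gap $\varepsilon_\pi$. The second is a gradient step on $\mathcal L$.

Write $\mu_j^{(0)}=\theta_b+z_j$, where $b$ is the cluster from which component $j$ was drawn. We call $b$ the *home* of $j$, and let $n_b$ count the components with home $b$. A cluster is *missed* if $n_b=0$ and *covered* otherwise. Let $M$ be the set of missed clusters.

**Success and failure.** Let $A=\mathrm{poly}(d,n,\kappa,\log\Delta_{\max})$ be the polynomial fixed in Appendix B.

- An initialization is **good** if, for all $\varepsilon\in(0,1)$, $\eta\le1/A$ and $\varepsilon_\pi\le\varepsilon/A$, the algorithm reaches $\mathcal L\le\varepsilon$ within $A/(\eta\sqrt\varepsilon)$ iterations.
- It **stalls until $T$** if, for all $\eta,\varepsilon_\pi\le1$ and at every iteration $t\le T/\eta$, some true mean is at distance at least $\Delta/3$ from all model means.

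**Assumptions.** The upper bounds use the following condition.

**Assumption 1.** For a sufficiently large absolute constant $C_{\rm sep}$,
$$\Delta\ge C_{\rm sep}\,\kappa R\big(\sqrt n+K/\sqrt{\pi_{\min}}\big),\qquad\gamma\ge30\kappa R.$$

*Remark.* Take equal weights, $n\asymp m\log m$, $d\ge\log m$ and $\Delta_{\max}\le\mathrm{poly}(m)$. The first inequality is then the condition $\Delta\gtrsim\sqrt{dn}$ of Zhou et al. The gap condition $\gamma\gtrsim\sqrt d$ is an additional requirement.

The instance-wise lower bound uses a stronger condition, which implies Assumption 1 for large $m$. We have not optimized its exponent.

**Assumption 2.** The weights are equal, $n\le m\log m$, $\delta\le1$, and $\big|\|\theta_a-\theta_b\|-\|\theta_a-\theta_c\|\big|\ge m^6R^2$ for all distinct $a,b,c$.

## 3 Main results

Fix $\rho\in(0,1)$. Limits are taken as $m\to\infty$, and "with high probability" means with probability $1-o(1)$.

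**Theorem 2 (Recovery with missed clusters).** *Under Assumption 1 with equal weights, the initialization is good with probability at least*
$$1-C\Big[(\|D\|^2+m\lambda)e^{-2\lambda}+\frac{KR}{\Delta}m\lambda^2e^{-\lambda}+\frac1n\Big].$$
*In particular, it is good with high probability if $n\ge(1+\rho)\,m\log\|D\|$.*

**Theorem 3 (Matching lower bound).** *Suppose Assumption 2 holds, and let $T_*=\exp(c\Delta^2/m^2)$.*

*(a) If $\delta\le m^{-1/2+o(1)}$ and $n\le(1-\rho)\,m\log\|D\|$, then with high probability the initialization stalls until $T_*$.*

*(b) Suppose $\delta=o(\sqrt{\log m/m})$, $\|D\|^2=o(m\log m)$, and for a fixed $x\in\mathbb R$,*
$$n=\tfrac m2\big(\log m+\log\log m+x+o(1)\big).$$
*Then the initialization is good with probability tending to $\exp(-e^{-x}/2)$. It stalls until $T_*$ with probability tending to $1-\exp(-e^{-x}/2)$.*

Gaussian random means are the example that Zhou et al. give for their assumptions. For them the constant is explicit, and it changes if the means are normalized.

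**Theorem 4 (Random means).** *Let the weights be equal, $d\ge m$, $\sigma\ge d^{12}$ and $n\le m\log m$. Draw the true means independently, and set*
$$c^*=\begin{cases}3/4&\text{if }\theta_a\sim\mathcal N(0,\sigma^2I_d),\\1/2&\text{if }\theta_a\text{ is uniform on the sphere of radius }\sigma\sqrt d.\end{cases}$$
*With high probability, the initialization is good if $n\ge(1+\rho)c^*m\log m$, and stalls until $T_*$ if $n\le(1-\rho)c^*m\log m$. For the sphere with $d/m\to\infty$, the limit law of Theorem 3(b) holds.*

Low dimension rules out large hubs, so half the coupon collector bound always suffices there.

**Theorem 5 (Low dimension).** *Let $d=o(\log m)$, and consider equally weighted mixtures satisfying Assumption 1. For all of them, the initialization is good with high probability if $n\ge\frac{1+\rho}2m\log m$. There are such mixtures, with collinear means, for which it stalls until $\exp(c\Delta^2)$ with high probability whenever $n\le\frac{1-\rho}2m\log m$.*

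For unequal weights, the saving over the coupon collector bound can be arbitrarily large.

**Theorem 6 (Rare clusters).** *Suppose $m_0$ common clusters have weight at least $1/(2m_0)$. Suppose the remaining clusters have weight $\pi_{\min}$, and their nearest neighbors are distinct common clusters. Under Assumption 1 and $\Delta\ge n^3KR$, the initialization is good with probability at least $1-C(ne^{-n/(2m_0)}+1/n)$.*

Thus $O(m_0\log m_0)$ components suffice however small $\pi_{\min}$ is. The required separation and the running time still depend polynomially on $1/\pi_{\min}$.

## 4 Proof sketch: migration and collisions

The *leader* $i(a)$ of a missed cluster $a$ is the component initially closest to $\theta_a$. A component that leads no missed cluster is a *resident*.

### 4.1 Key challenges in analysis

**Challenge 1: Vanishing weights.** A spare component can have weight zero, in which case it does not move. We use the dual-gap condition to bound responsibilities in terms of distances alone (Lemma A.1). The algorithm then behaves like gradient descent for $k$-means with a bounded perturbation.

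**Challenge 2: Many interacting migrations.** Below the threshold, leaders take clusters from each other and may tie. We avoid following their trajectories by finding a counting obstruction that persists.

### 4.2 Migration

A missed cluster $a$ gives almost all its mass to its leader, which comes from $\nu(a)$. The leader travels along the segment from $\theta_{\nu(a)}$ to $\theta_a$. The nearest-neighbor property keeps simultaneous leaders from interfering. Recovery follows if distinct missed clusters have distinct nearest neighbors, each holding at least two components (Proposition B.1).

### 4.3 Stalling

Suppose two missed clusters share a leader, or a cluster loses its last component. For nearly equidistant means, some leader then remains inside the simplex spanned by the true means. That leader is closer to every true mean than the residents of other clusters are. The residents therefore receive no mass from outside their homes, and the shortage is not repaired (Proposition C.1).

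### 4.4 Counting collisions

A cluster is missed with probability about $e^{-\lambda}$. Up to logarithmic factors, the expected number of the obstructions above is $\sum_bD_b^2e^{-2\lambda}$. It crosses one at $\lambda=\log\|D\|$.

On the sphere, $\|D\|^2\asymp m$. For Gaussian means, a mean of unusually small norm is closer than usual to all the others. About $m^{1/4}$ such hubs have in-degree about $m^{5/8}$, giving $\|D\|^2=m^{3/2+o(1)}$.

## 5 Conclusion

Gradient EM repairs missed clusters, and in the regimes above the number of components it needs is set by collisions between repairs. Our results concern the population algorithm. The instance-wise lower bound requires nearly equidistant means and a large polynomial separation. The threshold for random means with $d\ll m$, and the threshold for classical EM, remain open.

## Appendix A. Gradient EM as perturbed $k$-means

Assume $\eta,\varepsilon_\pi\le1$. Responsibilities are evaluated after the weight update, and a superscript $+$ denotes the next iterate. With $Z\sim\mathcal N(0,I_d)$, put
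$$d_{jc}=\|\mu_j-\theta_c\|,\qquad w_{jc}=\mathbb E\,\psi_j(\theta_c+Z),\qquad\xi_{jc}=\mathbb E[\psi_j(\theta_c+Z)Z].$$
Then $\sum_jw_{jc}=1$ and
$$\mu_j^+=\mu_j+\eta\sum_c\pi_c^*F_{jc},\qquad F_{jc}=w_{jc}(\theta_c-\mu_j)+\xi_{jc}.\tag{A.1}$$
For every $H>0$,
$$\|\xi_{jc}\|\le\min\Big\{\sqrt{w_{jc}(1-w_{jc})},\ Hw_{jc}+e^{-H^2/2}\Big\}.\tag{A.2}$$
To see this, let $Z_1$ be the projection of $Z$ on a unit vector. The first bound is Cauchy–Schwarz for $\operatorname{Cov}(\psi_j,Z_1)$. The second follows from $\psi_jZ_1\le H\psi_j+(Z_1-H)_+$.

Say that $k$ *beats* $j$ at cluster $c$ at level $H$ if
$$d_{jc}^2-d_{kc}^2\ge H(\|\mu_j-\mu_k\|+H).$$
The default level is $K$. The condition $d_{jc}\ge d_{kc}+2H$ is sufficient, because then $d_{jc}+d_{kc}\ge\max\{\|\mu_j-\mu_k\|,H\}$.

**Lemma A.1 (Assignment).** *If $j$ is beaten at $c$ at level $H$, then $w_{jc}\le3\pi_{\min}^{-1}e^{-H^2/32}$.*

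*Proof.* Let $B=(d_{jc}^2-d_{kc}^2)/2$. At $x=\theta_c+Z$,
$$\log\frac{\phi(\mu_j;x)}{\phi(\mu_k;x)}=-B+\langle Z,\mu_j-\mu_k\rangle.$$
The inner product exceeds $B/2$ with probability at most $e^{-H^2/32}$. Otherwise $\psi_j(x)\le e^{-H^2/4}\phi(\mu_k;x)/p(x)$. By the weight step, the expectation of $\phi(\mu_k;x)/p(x)$ under cluster $c$ is at most $2/\pi_{\min}$. ∎

Note that $\Delta_{\max}/\pi_{\min}\le N$ and $e^{K^2/64}\ge N^{14}$. Whenever $d_{jc}\le2\Delta_{\max}$, the lemma and (A.2) give
$$\begin{aligned}j\text{ is beaten at }c&\ \Longrightarrow\ w_{jc}\le N^{-26},\quad\|F_{jc}\|\le N^{-12},\\ j\text{ beats all others at }c&\ \Longrightarrow\ \|F_{jc}-(\theta_c-\mu_j)\|\le1.\end{aligned}\tag{A.3}$$

We decompose $\mu_j=\theta(\alpha_j)+v_j$, where $\alpha_j$ is a probability vector and $\theta(\alpha)=\sum_c\alpha_c\theta_c$. Initially $\alpha_j$ is the point mass at the home of $j$, and $v_j=z_j$. With $W_j=\sum_c\pi_c^*w_{jc}\le1$, update
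$$\alpha_{jc}^+=(1-\eta W_j)\alpha_{jc}+\eta\pi_c^*w_{jc},\qquad v_j^+=(1-\eta W_j)v_j+\eta\sum_c\pi_c^*\xi_{jc}.\tag{A.4}$$

**Lemma A.2 (Confinement).** *Suppose all $\|z_j\|\le R$.*

*(i) If $H\ge R$ and $\eta t\le e^{H^2/64}$, then $\|v_j^{(t)}\|\le H+1$.*

*(ii) Let $S\subset[m]$ and $H\ge K$. Consider at most $e^{H^2/64}/\eta$ steps at which $j$ is beaten at level $H$ at every cluster outside $S$. Together they add at most $N^{-12}/\Delta_{\max}$ to $\sum_{c\notin S}\alpha_{jc}$.*

*Proof.* By (A.2), $\|v_j^+\|\le(1-\eta W_j)\|v_j\|+\eta W_jH+\eta e^{-H^2/2}$. Induction gives $\|v_j^{(t)}\|\le H+\eta te^{-H^2/2}$, proving (i). In (ii), each step adds at most $3\eta\pi_{\min}^{-1}e^{-H^2/32}$. The total is at most $3\pi_{\min}^{-1}N^{-14}\le N^{-12}/\Delta_{\max}$. ∎

**Lemma A.3 (Initialization).** *With probability at least $1-1/n$, all $\|z_j\|\le R$. Given that $j\ne k$ have the same home $b\ne a$, the initial distances satisfy*
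$$\Pr\big(|d_{ja}^2-d_{ka}^2|\le\ell\big)\le2\ell/\|\theta_a-\theta_b\|\qquad\text{for every }\ell\ge1.$$

*Proof.* The first claim follows from $\Pr(\|Z\|>\sqrt d+K)\le e^{-K^2/2}$. For the second, let $r=\|\theta_a-\theta_b\|$. Write $d_{ja}^2=(r+g)^2+V$, where $g$ is standard normal and independent of $(V,d_{ka})$. On $g\ge-r/2$, the function $(r+g)^2$ has derivative at least $r$. The probability is therefore at most $\ell/r+e^{-r^2/8}\le2\ell/r$. ∎

*Remark.* For equal weights, stalling forces a large loss. If $\theta_a$ is at distance at least $\Delta/3$ from all model means, then the ball of radius $\Delta/6$ around it has $p_*$-mass at least $1/(2m)$ and $p$-mass at most $e^{-\Delta^2/72}$. Data processing gives $\mathcal L\ge\Delta^2/(144m)-1$.

## Appendix B. Migration

**Proposition B.1.** *Under Assumption 1, suppose all $\|z_j\|\le R$ and all missed clusters have weight $\pi_{\min}$. Suppose also that:*

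1. *$\nu$ is injective on $M$;*
2. *$n_{\nu(a)}\ge2$ for every $a\in M$;*
3. *initially $d_{ja}^2-d_{i(a)a}^2\ge3KR$ for every $a\in M$ and every $j\ne i(a)$ with home $\nu(a)$.*

*Then the initialization is good.*

We use the following result after migration. It combines the main theorems of Appendices C and D of Zhou et al. (2025, version 2), as in their Appendix F. The conditions on the starting point imply the three properties in their initialization lemma.

**Theorem B.2 (Zhou et al.).** *There are $C$ and $A_0=\mathrm{poly}(d,n,1/\pi_{\min})$ with the following property. Suppose $d\ge\log(n\Delta_{\max}/\pi_{\min})$ and $\Delta\ge C\sqrt{d(n+1/\pi_{\min})}$. Start Algorithm 1 at a point where $\mathcal L\le50d$, every model mean is within $7\sqrt d$ of a true mean, and every true mean is within $7\sqrt d$ of a model mean. If $\varepsilon\in(0,1)$, $\eta\le1/A_0$ and $\varepsilon_\pi\le\varepsilon/A_0$, it reaches $\mathcal L\le\varepsilon$ within $A_0/(\eta\sqrt\varepsilon)$ iterations.*

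*Proof of Proposition B.1.* Since $\gamma>2R$, the leader $i(a)$ has home $\nu(a)$. Hence the leaders are distinct, and every covered cluster is home to a resident. Put
$$\bar R=\kappa R,\qquad h=\eta\pi_{\min},\qquad T_0=\lceil h^{-1}\log\Delta_{\max}\rceil,\qquad q=(1-h)^t,\qquad s=1-q.$$
Since $\eta T_0\le2N$, Lemma A.2(i) gives $\|v_j\|\le R+1$ through time $T_0$. In particular, (A.3) applies. We prove by induction on $t\le T_0$ that:

- (I) at a covered cluster, every component with a different home is beaten;
- (II) at a missed cluster, its leader beats every other component.

Assume both statements hold before time $t$.

**Step 1: positions.** By Lemma A.2, a resident stays within $2R$ of its home through time $t$. Each step moves it by at most $3\bar Rh$. Thus
$$\|\mu_j^{(t)}-\mu_j^{(0)}\|\le3\bar R\min\{ht,1\}\le5\bar Rs.\tag{B.1}$$

Let $i=i(a)$ and $b=\nu(a)$. If $d_{ib}\ge4R$, a resident of $b$ beats $i$ there. Otherwise $\|F_{ib}\|\le4R+1$. In either case, (A.1) and (A.3) give
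$$\|\mu_i^+-\theta_a-(1-h)(\mu_i-\theta_a)\|\le5\bar Rh.$$
Summing the errors,
$$\|\mu_i^{(t)}-(q\mu_i^{(0)}+s\theta_a)\|\le5\bar Rs.\tag{B.2}$$
In particular, $\mu_i^{(t)}$ is within $6\bar R$ of $P_a:=q\theta_b+s\theta_a$.

**Step 2: different homes.** For $c\ne a$, the inequality $r_a\le\|\theta_a-\theta_c\|$ gives
$$\begin{aligned}\|P_a-\theta_c\|^2&=q\|\theta_b-\theta_c\|^2+s\|\theta_a-\theta_c\|^2-qs\,r_a^2\\&\ge q\|\theta_b-\theta_c\|^2+s^2\|\theta_a-\theta_c\|^2.\end{aligned}\tag{B.3}$$
If also $c\ne b$, this is at least $3\Delta^2/4$. So at a covered cluster, all components with other homes are at distance at least $\Delta/2$, while a resident is within $2R$. This proves (I).

Now fix $a\in M$, and write $i=i(a)$ and $r=r_a$. We have $d_{ia}\le qr+6\bar R$. A resident whose home is not $\nu(a)$ is at distance at least $r+\gamma-2R$ from $\theta_a$, so $i$ beats it.

For another missed cluster $a'$, we have $\nu(a')\notin\{a,\nu(a)\}$. By (B.3),
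$$\|P_{a'}-\theta_a\|\ge\sqrt{q(r+\gamma)^2+s^2r^2}\ge qr+\tfrac12\min\{\gamma,r\}\ge qr+15\bar R.$$
The middle inequality uses the first term under the root if $q\ge1/4$, and the second otherwise. Hence $i$ beats $i(a')$ at $a$.

**Step 3: the same home.** Let $j$ be a resident of $\nu(a)$. By (B.1) and (B.2),
$$d_{ja}^{(t)}\ge d_{ja}^{(0)}-5\bar Rs,\qquad d_{ia}^{(t)}\le d_{ia}^{(0)}-s(r-6\bar R).$$
Both initial distances lie in $[r-R,r+R]$. Therefore, at time $t$,
$$d_{ja}^2-d_{ia}^2\ge3KR+s\big[(r-R)(r-6\bar R)-10\bar R(r+R)\big]\ge3KR+sr^2/2.$$
Also $\|\mu_i-\mu_j\|\le2R+2sr$. Since $K\le R$ and $r\ge4K$, component $i$ beats $j$. This proves (II) and closes the induction.

**Step 4: convergence.** At time $T_0$ we have $q\le1/\Delta_{\max}$. Every resident is within $7\bar R$ of its home, and every leader is within $7\bar R$ of its target. Uniform weights would give loss at most $\log n+(d+49\bar R^2)/2$, and the weight step achieves this up to $\varepsilon_\pi$.

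Pad all means with zeros to dimension $d'=\lceil\bar R^2\rceil$. This changes neither the loss nor the dynamics. By Assumption 1, Theorem B.2 applies in dimension $d'$. The total number of iterations is at most $T_0+A_0/(\eta\sqrt\varepsilon)$, so we may take
$$A=A_0(d',n,n\kappa)+n\kappa\log\Delta_{\max}+1.\qquad∎$$

## Appendix C. Stalling

Work under Assumption 2 with $m$ large. Note that $\Delta\ge m^6R^2$.

Call the initialization *regular* if all $\|z_j\|\le R$, and initially $|d_{ja}-d_{ka}|\ge m^{-3}$ whenever $j\ne k$ share a home other than $a$. Apply Lemma A.3 with $\ell=3m^{-3}\|\theta_a-\theta_b\|$. The expected number of triples $(a,j,k)$ with a shared home is at most $n^2$, so regularity fails with probability $O(n^2m^{-3}+1/n)=o(1)$.

For $a\in M$, let $b(a)$ be the nearest covered cluster. For a regular initialization, it is the home of $i(a)$. Let $\Lambda$ be the set of leaders, and let $Q$ be the set of clusters that are home to no resident. Define the *deficiency*
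$$\mathrm{def}=|Q|-|\Lambda|.$$
Each covered cluster in $Q$ is home to a leader, so $|Q|\le2|M|$.

**Proposition C.1.** *Suppose the initialization is regular, $\mathrm{def}\ge1$, and $\delta\le\beta/500$, where $\beta=\mathrm{def}/|Q|$. Then it stalls until $\exp(c\Delta^2/m^2)$.*

*Proof.* Put $h=\eta/m$, $t_1=\lceil1/h\rceil$ and $H=\Delta/(1000m)\ge R$. Then $1/4\le(1-h)^{t_1}\le1/e$.

We show by induction, for $\eta t\le e^{H^2/64}$, that every resident is beaten at every cluster other than its home. The level is $K$ for $t<t_1$ and $H$ afterwards.

Assume this before time $t$. By Lemma A.2, each resident has $\theta(\alpha_j)$ within $2N^{-12}$ of its home. Every component has $\|v_j\|\le H+1$, and $\|v_j\|\le R+1$ if $t\le t_1$.

**Step 1: depth.** The *depth* of a component is $y=1-\max_c\alpha_c$. Its *anchor* is a cluster $b$ attaining the maximum. In the identity
$$\|\theta(\alpha)-\theta_a\|^2=\sum_c\alpha_c\|\theta_c-\theta_a\|^2-\frac12\sum_{c,c'}\alpha_c\alpha_{c'}\|\theta_c-\theta_{c'}\|^2,$$
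the subtracted term is at least $\Delta^2(1-\|\alpha\|^2)/2\ge\Delta^2y/2$. Since $\Delta_{\max}^2\le(1+3\delta)\Delta^2$, we obtain
$$\|\theta(\alpha)-\theta_a\|\le\Delta(1+2\delta-y/4)\quad\text{for all }a,\tag{C.1}$$
$$\|\theta(\alpha)-\theta_a\|^2\le\|\theta_b-\theta_a\|^2-y\Delta^2/3\quad\text{for }a\ne b.\tag{C.2}$$

Omitting the component index, (A.4) gives
$$1-\alpha_c^+=(1-hw_c)(1-\alpha_c)+h\alpha_c\sum_{c'\ne c}w_{c'}.$$
Hence
$$y^+\ge(1-h)y.\tag{C.3}$$
A coordinate increases by at most $h$ per step. So if $y,y^+\le1/4$, the anchor is unchanged and
$$y^+\ge(1-h)y+\tfrac34h\sum_{c\ne b}w_c.\tag{C.4}$$

**Step 2: one deep component suffices.** Suppose some component has depth at least $\beta/16$ at time $t$. By (C.1) and $\beta\ge1/m$, its distance to every true mean is at most
$$\Delta-\beta\Delta/100+H+1\le\Delta-8H.$$
A resident is at distance at least $\Delta-2H$ from every true mean other than its home. It is therefore beaten there at level $H$, as required.

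**Step 3: the case $t\ge t_1$.** If some leader had depth above $1/4$ during $[t-t_1,t]$, its depth is now at least $1/16$ by (C.3), and Step 2 applies.

Otherwise the leaders' anchors were constant on this interval. At least $\mathrm{def}$ clusters of $Q$ are the anchor of no leader. By the induction hypothesis, the leaders carry total responsibility at least $2/3$ at each of them. By (C.4), the sum $S$ of the leaders' depths satisfies
$$S^+\ge(1-h)S+h\,\mathrm{def}/2.$$
After $t_1$ steps, $S\ge\mathrm{def}/4$. Some leader thus has depth at least $\beta/4$, and Step 2 applies.

**Step 4: the case $t<t_1$.** By (C.3) and Step 2, we may assume that all depths have been at most $1/4$ through time $t$. Every anchor is then the home. A covered cluster has a component within $\Delta_{\max}/4+2R$, which beats all residents with other homes.

It remains to treat a missed cluster $a$. Set
$$b=b(a),\quad i=i(a),\quad r=\|\theta_a-\theta_b\|,\quad\tau=1000nR/\Delta,\quad t_0=\lceil\tau/h\rceil.$$
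One step changes $\mu_j$ by at most $3m\Delta h$ and $v_j$ by at most $3mRh$. Thus, before time $t_0$,
$$\|\mu_j-\mu_j^{(0)}\|\le3000mnR=o(m^6R^2),\qquad\|v_j-z_j\|\le3mR\tau=o(m^{-3}).$$
By the gap in Assumption 2, during this period $i$ beats at $a$ every component whose home is not $b$.

*Suppose $t<t_0$.* Let $u=\theta(\alpha_i)-\theta_b$, so that $\|u\|\le y_i\Delta_{\max}$. By (C.2),
$$\|\mu_i^{(0)}+u-\theta_a\|^2\le(d_{ia}^{(0)})^2-y_i\Delta^2/3+2Ry_i\Delta_{\max}\le(d_{ia}^{(0)})^2.$$
So $d_{ia}$ has increased by at most $o(m^{-3})$. A resident $j$ of $b$ has moved by $o(m^{-3})$. Regularity now gives
$$d_{ja}^2-d_{ia}^2\ge\tfrac12m^{-3}\Delta\ge\tfrac12m^3R^2.$$
Since $K(\|\mu_i-\mu_j\|+K)=O(mnR^2)=o(m^3R^2)$, component $i$ beats $j$.

*Suppose $t\ge t_0$.* During the first $t_0$ steps, the components with home $b$ carried total responsibility at least $2/3$ at $a$. By (C.3) and (C.4), their depths now sum to at least
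$$\tfrac12ht_0(1-h)^{t_1}\ge\tau/8.$$
One of them has depth at least $125R/\Delta$. By (C.2), it is within $r-18R$ of $\theta_a$. Every resident is at distance at least $r-2R$, and is therefore beaten. This closes the induction.

**Step 5: conclusion.** Throughout this time, residents stay within $2H$ of their homes, which lie outside $Q$. Each leader is within $\Delta/3$ of at most one true mean. Since $|\Lambda|<|Q|$, some true mean has no component within $\Delta/3$. ∎

## Appendix D. Proofs of Theorems 2, 3, 5 and 6

Write $q=e^{-\lambda}$ in this appendix. For equal weights we also use the *Poisson model*, in which the $n_b$ are independent $\mathrm{Poisson}(\lambda)$ variables. Conditioning on $\sum_bn_b=n$, an event of probability at least $1/(e\sqrt n)$, recovers the true model. So for $n\le m\log m$, failure probabilities of order $m^{-\omega(1)}$ transfer to the true model. We call such probabilities *negligible*.

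### D.1 Proof of Theorem 2

We bound the failure probability of each condition of Proposition B.1.

1. At most $\|D\|^2$ pairs share a nearest neighbor. Each pair is missed with probability $(1-2/m)^n\le q^2$.
2. A given $a$ is missed with $n_{\nu(a)}\le1$ with probability $(1-2/m)^n+\lambda(1-2/m)^{n-1}\le C\lambda q^2$.
3. The expected number of triples $(a,j,k)$ with $a$ missed and $j\ne k$ having home $\nu(a)$ is at most $Cm\lambda^2q$. By Lemma A.3, each has $|d_{ja}^2-d_{ka}^2|<3KR$ with probability at most $6KR/\Delta$.

A union bound, including the event that some $\|z_j\|>R$, gives the stated estimate. It tends to one when $\lambda\ge(1+\rho)\log\|D\|$, because $\|D\|\ge\sqrt m$ and $KR/\Delta\le m^{-1/2}$. ∎

### D.2 Proof of Theorem 3(a)

By Proposition C.1, it suffices to show that with high probability $M\ne\emptyset$ and
$$\frac{\mathrm{def}}{|M|}\ge\frac{m^{-1/2+\rho/8}}{8\log^4m}.\tag{D.1}$$

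For a regular initialization, $i(a)$ maximizes $\langle z_j,\theta_a-\theta_{b(a)}\rangle$ among components with home $b(a)$. Indeed, their squared distances to $\theta_a$ differ by more than $R^2$, which dominates the terms $\|z_j\|^2$. We use this linear rule to define leaders, and work in the Poisson model.

Let $L=\log^2m$. The hypothesis on $n$ gives
$$mq\ge\|D\|q\ge\|D\|^\rho\ge m^{\rho/2}.$$
Outside an event of negligible probability, $mq/2\le|M|\le2mq$ and all $n_b\le L$.

**Step 1: conditioning on $M$.** For covered $b$, let $k_b=|\{a\in M:b(a)=b\}|$. Let $\ell_b\le\min\{k_b,n_b\}$ count the leaders with home $b$. Then
$$\mathrm{def}=\sum_{b\notin M}\mathrm{def}_b,\qquad\mathrm{def}_b=k_b-\ell_b+\mathbf 1\{\ell_b=n_b\}\ge0.$$
Given $M$, these summands are independent. If $k_b=1$, then $\mathrm{def}_b=1$ whenever $n_b=1$. This has conditional probability at least $q$.

If $k_b\ge2$, fix $a\ne a'$ with $b(a)=b(a')=b$. The vectors $\theta_a-\theta_b$ and $\theta_{a'}-\theta_b$ have positive inner product, since $\Delta_{\max}^2<2\Delta^2$. Given $n_b$ and a component $j$ with home $b$, the Gaussian vectors
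$$\big(\langle z_j-z_k,\theta_a-\theta_b\rangle\big)_{k\ne j},\qquad\big(\langle z_j-z_k,\theta_{a'}-\theta_b\rangle\big)_{k\ne j}$$
therefore have nonnegative cross-covariances. By the inequality of Slepian (1962), their joint orthant probability is at least its value under independence. So $j$ leads both clusters with probability at least $n_b^{-2}$. Summing over $j$ and using Jensen's inequality,
$$\Pr(\mathrm{def}_b\ge1\mid M)\ge\mathbb E[1/n_b\mid n_b\ge1]\ge(1-q)/\lambda\ge1/L.$$

Define
$$E=\sum_{b\notin M}\big(q\mathbf 1\{k_b=1\}+k_b\mathbf 1\{k_b\ge2\}\big)\ge q|M|.$$
If clusters with $k_b>2L$ contribute at least half of $E$, then $\mathrm{def}\ge E/4$, since each has $\mathrm{def}_b\ge k_b-n_b\ge k_b/2$. Otherwise the indicators $\mathbf 1\{\mathrm{def}_b\ge1\}$ have total conditional mean at least $E/(4L^2)$. By Chernoff's bound, outside an event of negligible probability,
$$E\ge m^{\rho/4}/2\quad\Longrightarrow\quad\mathrm{def}\ge E/(8L^2).\tag{D.2}$$

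**Step 2: the case $mq^2\ge m^{\rho/4}$.** Here $E\ge mq^2/2$ and $E/|M|\ge q\ge m^{-1/2+\rho/8}$. So (D.2) gives (D.1).

**Step 3: the case $mq^2<m^{\rho/4}$.** For each $b$ with $D_b\ge2$, choose in $\nu^{-1}(b)$ as many disjoint blocks as possible of size $\min\{D_b,\lfloor1/q\rfloor\}$. Call a block *active* if at least two of its members are missed. Blocks are independently active. A block of size $k$ is active with probability at least
$$\binom k2q^2(1-q)^{k-2}\ge(kq)^2/12.$$
With $f(x)=\min\{x,x^2\}$, the expected number of active blocks is at least
$$\frac1{48}\sum_{b:D_b\ge2}f(D_bq)\ge\frac1{48}\Big(\frac{\|D\|q}2-mq^2\Big)\ge c\,m^{\rho/2}.$$
The first inequality uses $\sum_bf(x_b)\ge\|x\|/2$ for nonnegative $x$ with $\|x\|\ge1$. This holds because either the entries at most one or the entries above one carry half of $\|x\|^2$.

Outside an event of negligible probability, at least $cm^{\rho/2}/2$ blocks are active. In the true model, the expected number of $a$ with both $a$ and $\nu(a)$ missed is at most $mq^2<m^{\rho/4}$. By Markov's inequality, with high probability all but $m^{3\rho/8}$ active blocks belong to a covered $b$. Each such block contributes at least two to $E$.

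Thus $E\ge c'm^{\rho/2}$, while $|M|\le2m^{1/2+\rho/8}$. Again (D.2) gives (D.1). ∎

### D.3 Proof of Theorem 3(b)

Here $m\lambda q^2\to e^{-x}/2$ and $\|D\|q\to0$. Let $X$ count the missed clusters $a$ with $n_{\nu(a)}=1$. We compute its factorial moments in the true model.

Consider distinct $a_1,\dots,a_k$. If some $a_i$ equals some $\nu(a_j)$, they cannot all be counted by $X$. Otherwise, if they have $l$ distinct nearest neighbors, the probability that all are counted is
$$n(n-1)\cdots(n-l+1)\,m^{-l}\Big(1-\frac{k+l}m\Big)^{n-l}=(1+o(1))\lambda^lq^{k+l}.$$
There are $m^k-O_k(\|D\|^2m^{k-2})=(1-o(1))m^k$ such tuples with $l=k$.

For $l<k$, partition the indices according to their nearest neighbor. A part of size $g$ contributes a factor at most $\lambda q\sum_b(D_bq)^g$. This is $O(1)$ for $g=1$, and at most $\lambda q(\|D\|q)^g=o(1)$ for $g\ge2$. The $k$-th factorial moment therefore tends to $(e^{-x}/2)^k$. Hence $X$ converges in law to $\mathrm{Poisson}(e^{-x}/2)$.

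With high probability, all of the following hold:

- the initialization is regular;
- $\nu$ is injective on $M$;
- no $a\in M$ has $\nu(a)\in M$;
- $|M|\le2mq=O(\sqrt{m/\log m})$.

On this event, $X=0$ implies the hypotheses of Proposition B.1. If instead $X\ge1$, then $\mathrm{def}\ge1$ and $\delta|Q|=o(1)$, so Proposition C.1 applies. ∎

### D.4 Proof of Theorem 5

**Upper bound.** If $\nu(a)=\nu(a')=b$ with $a\ne a'$, the angle between $\theta_a-\theta_b$ and $\theta_{a'}-\theta_b$ is at least $60^\circ$. Volume packing gives $D_b\le3^d$. Hence $\|D\|^2\le3^dm=m^{1+o(1)}$, and Theorem 2 applies.

**Lower bound.** Let $s=\lceil\log m\rceil$, and split the clusters into groups of size $s$ or $s+1$. Place the means of group $g$ on a line at
$$\Delta(3s^2g+k^2),\qquad k=0,1,2,\dots$$
Then $\gamma\ge\Delta$, and Assumption 1 holds for a polynomially large $\Delta$. Some group receives no component with probability at most $(m/s)e^{-s}=o(1)$.

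Call a group *special* if its first cluster receives exactly one component, its second receives none, and the rest are covered. In the Poisson model, groups are independently special with probability at least $q^2(1-q)^s$. This is at least $m^{-0.9}$ for $1\le\lambda\le0.2\log m$. It is at least $m^{-1+\rho}/2$ for $0.2\log m\le\lambda\le\frac{1-\rho}2\log m$. So a special group exists outside an event of negligible probability.

Fix one, and partition the clusters into *cells*: the first two clusters of that group, each of its other clusters, and each other group. Every cell is home to a component. Moreover, each cell $S$ is at distance at least $\operatorname{diam}S+\Delta$ from the convex hull of any other cell.

Take $H=\Delta/10$ and $\eta t\le e^{H^2/64}$, and assume all $\|z_j\|\le R$. If every component is within $H+2$ of the hull of its cell, then every component is beaten at level $H$ at all clusters outside its cell. By Lemma A.2 and induction, this situation persists. The two-cluster cell keeps only one component, so one of its true means has no component within $\Delta/3$. ∎

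### D.5 Proof of Theorem 6

Some common cluster receives fewer than two components with probability at most $Cne^{-n/(2m_0)}$. Otherwise only rare clusters are missed, and conditions 1 and 2 of Proposition B.1 hold. Each pair of components enters condition 3 for at most one rare cluster. By Lemma A.3, that condition fails with probability at most $6n^2KR/\Delta\le6/n$, and some $\|z_j\|$ exceeds $R$ with probability at most $1/n$. ∎

## Appendix E. Random means: proof of Theorem 4

Write $\theta_a=\sigma\chi_a\omega_a$, with $\omega_a$ uniform on the unit sphere. In the Gaussian model, the $\chi_a^2$ are independent chi-square variables with $d$ degrees of freedom. In the spherical model, $\chi_a^2=d$. Put
$$G_a=\frac{d-\chi_a^2}{\sqrt{2d}},\qquad Y_{ab}=\sqrt d\,\langle\omega_a,\omega_b\rangle,\qquad T_{ab}=G_b+\sqrt2\,Y_{ab},\qquad L=\sqrt{2\log m}.$$
The $G$'s are independent of the $Y$'s. By rotation invariance, the $Y$'s indexed by the edges of any forest are independent.

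**Step 1: the assumptions.** With high probability, all $|G_a|$ and $|Y_{ab}|$ are at most $CL$. Then, uniformly in $a\ne b$,
$$\|\theta_a-\theta_b\|^2/\sigma^2=2d-\sqrt{2d}\,\big(G_a+T_{ab}+o(1)\big).\tag{E.1}$$
Thus $\delta=O(\sqrt{\log m/d})$, and $\nu(a)$ maximizes $T_{ab}$ over $b$ up to $o(1)$.

Given all the norms, $\omega_a$ and $\omega_c$, the variable $Y_{ab}$ has bounded density. So for typical norms, the distances from $\theta_a$ to $\theta_b$ and to $\theta_c$ differ by less than $\sigma m^{-4}$ with probability $O(m^{-4})$. Since $\sigma m^{-4}\ge m^6R^2$ for large $m$, a union bound gives Assumption 2 with high probability.

By Theorems 2 and 3, it remains to estimate $\|D\|$.

**Step 2: Gaussian means, upper bound.** We use two standard facts for $V\in\{G_a,Y_{ab}\}$:
$$\mathbb Ee^{tV}\le e^{t^2/2}\quad(t\ge0),\qquad\Pr(V\ge xL)=m^{-x^2+o(1)}\quad(x>0\text{ fixed}).$$
The second follows from Cramér's moderate deviation theorem for $G_a$, since $L=o(d^{1/6})$, and from the explicit density of $Y_{ab}$.

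Fix a small $\zeta>0$, and let $x=\sqrt3-\zeta$. For fixed $a$, the $T_{ab}$ are independent, and
$$\Pr(T_{ab}\ge xL)\ge\Pr(G_b\ge xL/3)\Pr(Y_{ab}\ge\sqrt2xL/3)=m^{-x^2/3+o(1)}.$$
Since $x^2/3<1$, with high probability every $a$ has $\max_bT_{ab}\ge xL$. By (E.1), every $a$ then has $T_{a\nu(a)}\ge(\sqrt3-2\zeta)L$.

On this event, $\|D\|^2-m$ is at most the number of distinct triples $(a,a',b)$ with
$$2G_b+\sqrt2Y_{ab}+\sqrt2Y_{a'b}\ge2(\sqrt3-2\zeta)L.$$
The left side has variance proxy $8$, so each triple has probability at most $m^{-(\sqrt3-2\zeta)^2/2}$. Markov's inequality gives $\|D\|^2\le m^{3/2+O(\zeta)}$ with high probability.

**Step 3: Gaussian means, lower bound.** Let $B=\{b:G_b\ge\frac{\sqrt3}2L\}$. With high probability, $|B|=(1+o(1))\mathbb E|B|=m^{1/4+o(1)}$.

Call $(a,b)$ a *link* if $a\notin B$, $b\in B$ and $Y_{ab}\ge(\sqrt{3/8}+\zeta)L$. The last event has probability $p_\zeta=m^{-3/8-O(\zeta)}$. Given $B$, links are pairwise independent. By Chebyshev's inequality, their number is $(1+o(1))m|B|p_\zeta$ with high probability.

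A link satisfies $T_{ab}\ge(\sqrt3+\sqrt2\zeta)L$. Call it *spoiled* if $T_{ac}\ge(\sqrt3+\zeta)L$ for some $c\ne a,b$. That event is independent of $(G_a,G_b,Y_{ab})$, and has probability at most $m^{1-(\sqrt3+\zeta)^2/3}=o(1)$. By Markov's inequality, with high probability at least $m|B|p_\zeta/2$ links are unspoiled.

By (E.1), each unspoiled link has $\nu(a)=b$. Cauchy–Schwarz gives
$$\|D\|^2\ge\frac{(m|B|p_\zeta/2)^2}{|B|}=m^{3/2-O(\zeta)}.$$
Since $\zeta$ is arbitrary, $\log\|D\|/\log m\to3/4$ in probability.

**Step 4: spherical means.** Here $\nu(a)$ maximizes $Y_{ab}$, and
$$\mathbb E\|D\|^2\le m+m^3\Pr\big(\nu(1)=\nu(2)=3\big).$$
Condition on $\omega_1,\omega_2$, and let $u=\langle\omega_1,\omega_2\rangle$. Except with probability $O(m^{-3})$, we have $|u|\le CL/\sqrt d$. The pairs $(Y_{1b},Y_{2b})$ for $b\ge3$ are independent, with density
$$\frac{d-2}{2\pi d\sqrt{1-u^2}}\Big(1-\frac{s^2+t^2-2ust}{d(1-u^2)}\Big)_+^{(d-4)/2}.$$
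On $|s|,|t|\le CL$, both this density and the product of its marginals equal $(1+o(1))e^{-(s^2+t^2)/2}/(2\pi)$. The complement of this square has probability $O(m^{-3})$.

Let $F$ be the marginal distribution function. The joint distribution function is at most $\sqrt{F(s)F(t)}$. Since $F(Y_{13})$ is uniform on $[0,1]$,
$$\begin{aligned}\Pr\big(\nu(1)=\nu(2)=3\big)&\le\mathbb E\big[(F(Y_{13})F(Y_{23}))^{(m-3)/2}\big]\\&\le(1+o(1))\Big(\frac2{m-1}\Big)^2+O(m^{-3}).\end{aligned}$$
Thus $\mathbb E\|D\|^2=O(m)$, and with high probability $m\le\|D\|^2\le m\sqrt{\log m}$. This gives $c^*=1/2$.

If $d/m\to\infty$, then also $\delta=o(\sqrt{\log m/m})$, so Theorem 3(b) applies. ∎
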